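# The Price of Discarding Search Constraints in General Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A ceiling point method solves an integer linear program by examining the integer solutions that lie close to the hyperplanes of certain search constraints. This report asks how few search constraints can be selected in polynomial time, and how deep the search behind them must then go. Depth is $\ell_1$ distance from the hyperplane. Problems are assumed feasible and bounded, with the origin not optimal, and selection rules are deterministic and always correct.

For a problem with $m$ functional constraints and any $1\le k<m$, we give a rule that selects at most $k$ constraints, at most one of them a nonnegativity constraint, such that depth $35(m/k)\sqrt{m-k}$ suffices. Unless P = NP, this is optimal up to an absolute factor when the number of variables is unrestricted and $m-k$ exceeds a constant multiple of $\log^3m$. In particular, a single search constraint requires depth of order $m^{3/2}$.

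At depth 1, Saltzman and Hillier showed that the $m$ functional constraints suffice. For $m\ge101$ we show that, unless P = NP, no polynomial-time rule can always manage with $m-2$ of them.

## 1. Introduction and Overview

The problem studied here has $m$ functional constraints and $n$ variables:

$$\text{maximize } c^Tx\quad\text{subject to}\quad Ax\le b,\quad x\ge0,\quad x\text{ integer}.\tag{ILP}$$

Its data are rational numbers of either sign, written in binary, and no row of $A$ is zero. We call (ILP) *regular* if the region $FR=\{x\ge0\mid Ax\le b\}$ is bounded and contains an integer point, and $x=0$ is not an optimal solution.

Saltzman and Hillier [SH, Theorem 3] proved that a regular problem has an optimal solution from which a unit step along some axis violates a functional constraint. Such a solution is a 1-ceiling point of that constraint. The problem can therefore be solved by searching along the functional constraints one at a time, an idea developed in [SH2, SH3]. To shorten the list of search constraints, they proposed a test based on the optimum of the linear programming relaxation [SH, Theorem 4 and Conjecture 4a]. They also reported that a few constraints were usually enough in practice.

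We consider all polynomial-time ways of shortening the list, and allow the search to go deeper in exchange. Assuming P ≠ NP, and provided $m-k$ is at least a constant multiple of $\log^3 m$, we show that the worst-case depth needed for a list of length $k$ is

$$\Theta\!\left(\frac mk\sqrt{m-k}\right).$$

The worst case is over all $n$. We know of no earlier lower bound for this selection problem. The tools we borrow are credited where they are used.

Section 2 defines search sets and selection rules. Section 3 gives the rule that attains the upper bound, and Section 4 proves the lower bounds. The role of the hypotheses is discussed in Section 5, and Section 6 collects the results and works a small example.

## 2. Characterizing Search Sets

A constraint $a_i^Tx\le b_i$ may be functional or a nonnegativity constraint, unless we specify which. We write $e_j$ for the $j$th unit vector and $\mathbf 1$ for the vector of ones.

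**Definition 1** The *depth* of a feasible solution $x$ with respect to constraint $(i)$ is

$$\delta_i(x)=\frac{b_i-a_i^Tx}{\|a_i\|_\infty}.$$

This is the $\ell_1$ distance from $x$ to the constraining hyperplane, so it is unchanged when the constraint is rescaled. A feasible integer solution is a 1-ceiling point of $(i)$, in the sense of [SH, Definition 3], exactly when $\delta_i(x)<1$.

**Definition 2** A set $S$ of constraints is a *$D$-search set* if $\delta_i(y)<D$ for some $i\in S$ and some optimal solution $y$ of (ILP).

**Definition 3** A *$(k,D)$-rule for $m$ constraints* is a deterministic polynomial-time algorithm that, given any regular (ILP) with $m$ functional constraints, returns a $D$-search set with at most $k$ members.

In these terms, [SH, Theorem 3] says that listing the functional constraints is an $(m,1)$-rule. It also says that a 1-search set with a single member always exists. The difficulty lies in identifying that member.

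## 3. Selecting Search Constraints

Our rule rests on a dichotomy. Either some exchange of one variable for another lets us discard many constraints at once, or $A$ has enough structure for fractional solutions to be rounded accurately.

**Definition 4** For an integer $t\ge1$, a matrix with entries in $[-1,1]$ is *$t$-ordered* if, for every pair of columns $j<l$, at most $t$ rows $i$ have $a_{ij}<a_{il}$.

Deleting columns preserves this property. To round with such matrices we use the proof of the Komlós conjecture by Guo, Fang and Lu [GFL, Theorem 1.1]:

> If $v_1,\dots,v_p\in\mathbb R^m$ have Euclidean norm at most 1, there are signs $\chi_j=\pm1$ with $\|\sum_j\chi_jv_j\|_\infty<3\sqrt{2\pi}$.

An elementary proof with a larger constant is given in [KL]. Our rule needs only the existence of the signs and never computes them.

**Lemma 1a** If $A$ is $t$-ordered, then $\|A\chi\|_\infty\le34\sqrt t$ for some $\chi\in\{-1,1\}^n$.

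*Proof:* Put $d_{ij}=a_{i,2j-1}-a_{i,2j}$ for $j\le n/2$. We claim that any set $I$ of rows and any set $J$ of columns of $d$ satisfy

$$\sum_{i\in I}\sum_{j\in J}|d_{ij}|\le2|I|+8t|J|.\tag{1}$$

Keep the $2|J|$ columns of $A$ that correspond to $J$. If the remaining entries of row $i$ are $g_1,\dots,g_{2|J|}$, then

$$\sum_{j\in J}|d_{ij}|\le\sum_u|g_{u+1}-g_u|=g_1-g_{2|J|}+2\sum_u\max(g_{u+1}-g_u,0).$$

Here $g_1-g_{2|J|}\le2$. For each $u$, the maximum is at most 2 and is positive in at most $t$ rows. Summing over $I$ gives (1).

Now treat each cell $(i,j)$ as a supply of $|d_{ij}|$ that may be shipped to row $i$ or to column $j$. Give every row capacity 2 and every column capacity $8t$. By (1), no set of cells supplies more than its rows and columns can absorb. By the max-flow min-cut theorem, all supplies can be shipped.

Hence $d=d'+d''$, where the rows of $d'$ have $\ell_1$ norm at most 2, the columns of $d''$ have $\ell_1$ norm at most $8t$, and $|d''_{ij}|\le2$. The columns of $d''$ therefore have Euclidean norm at most $4\sqrt t$.

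Sign the columns of $d''$ using [GFL]. Give column $2j-1$ of $A$ the $j$th sign and column $2j$ the opposite sign. Sign any unpaired column arbitrarily. Each signed row sum is then at most $12\sqrt{2\pi t}+2+1\le34\sqrt t$ in absolute value. ∎

The next lemma applies the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [LSV].

**Lemma 1b** Suppose $A$ is $t$-ordered. For every $x\ge0$ and every $c$, there is an integer vector $z\ge0$ with $c^Tz\ge c^Tx$ and $\|A(z-x)\|_\infty\le34\sqrt t$.

*Proof:* Work in the unit cube $\lfloor x\rfloor+[0,1]^n$. First suppose that $2^px$ is integer for some $p\ge1$. Apply Lemma 1a to the columns $j$ for which $2^px_j$ is odd, and extend $\chi$ by zeros. Both points $x\pm2^{-p}\chi$ lie in the cube and have denominators dividing $2^{p-1}$. One of them has objective value at least $c^Tx$. Move to that point and repeat. We reach an integer point after changing each row by at most $34\sqrt t\sum_{p\ge1}2^{-p}=34\sqrt t$.

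For general $x$, take dyadic points of the cube converging to $x$. Some vertex $z$ is obtained for infinitely many of them, and both inequalities pass to the limit. ∎

We combine this lemma with the familiar device of tightening the constraints so that rounding preserves feasibility (see [Hi] and [NSS]). Here we use the dual solution of the tightened problem.

**Theorem 1** For all $1\le k<m$ there is a $(k,D)$-rule for $m$ constraints with

$$D=35\,\frac mk\sqrt{m-k}.$$

The rule returns at most one nonnegativity constraint, and it runs in polynomial time even when $m$ and $k$ are part of the input.†

*Proof:* Let $t=m-k$. Scale the rows so that $\|a_i\|_\infty=1$, and order the variables so that $c_1\ge\dots\ge c_n$.

**Case I. $A$ is not $t$-ordered.** Find $j<l$ such that at least $t+1$ rows have $a_{ij}<a_{il}$. Let $S$ consist of the constraint $x_l\ge0$ and the functional constraints with $a_{ij}>a_{il}$. Then $|S|\le1+m-(t+1)=k$.

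The vector $v=e_j-e_l$ has $c^Tv\ge0$. Since $FR$ is bounded, repeatedly adding $v$ to an optimal solution leads to an optimal solution $y$ for which $y+v$ violates some constraint $(i)$. This constraint has $a_i^Tv>0$, so it belongs to $S$. Moreover $\delta_i(y)<a_i^Tv\le2<D$.

**Case II. $A$ is $t$-ordered.** Let $E=\lceil34\sqrt t\rceil<35\sqrt t$. We shall compute a nonzero $\lambda\ge0$ such that some optimal solution $y$ satisfies

$$\lambda^T(b-Ay)\le E\,\lambda^T\mathbf 1.\tag{2}$$

Given $\lambda$, let $S$ index its $k$ largest components. Their sum is at least $(k/m)\lambda^T\mathbf 1$. All slacks are nonnegative, so (2) gives $\delta_i(y)\le Em/k<D$ for some $i\in S$.

To find $\lambda$, solve the linear program

$$\max\{c^Tx\mid Ax\le b-E\mathbf 1,\ x\ge0\}.\tag{3}$$

If (3) is infeasible, Farkas' lemma provides $\lambda\ge0$ with $\lambda^TA\ge0$ and $\lambda^T(b-E\mathbf 1)<0$. This $\lambda$ is nonzero and satisfies (2) for every feasible $y$.

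Otherwise, let $x^\circ$ and $\lambda$ be optimal primal and dual solutions. Lemma 1b rounds $x^\circ$ to a feasible solution of (ILP) that is at least as good. Every optimal $y$ therefore satisfies

$$\lambda^TAy\ge c^Ty\ge c^Tx^\circ=\lambda^T(b-E\mathbf 1),$$

which is (2).

It remains to treat $\lambda=0$. In that event $c\le0$ and $c^Tx^\circ=0$, so (ILP) has optimal value 0. Its optimal solutions are the feasible integer solutions that vanish on $J=\{j\mid c_j<0\}$, and $x^\circ$ also vanishes on $J$. Since 0 is not optimal, some variable lies outside $J$.

Delete the variables in $J$, take the sum of the others as the objective, and solve (3) again without rescaling. The new linear program is feasible, its matrix is $t$-ordered, and its dual solution is nonzero. Thus (2) holds at the optimal solutions of the new integer program, all of which are optimal for the original one. ∎

† For $k\le m/2$, the same order of depth follows if Spencer's theorem [Sp] replaces Lemma 1a. The dichotomy is what reduces $\sqrt m$ to $\sqrt{m-k}$.

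## 4. Limits on Selection Rules

We first reduce the task of proving a lower bound to that of constructing a single example.

**Definition 5** A *frame* is a feasible (ILP), with $FR$ bounded, in which every optimal solution satisfies some functional constraint with equality.

The next proof attaches a small perturbation to a frame, so that a subset sum problem decides which optimal solutions survive. It uses the standard aggregation of equations [GW] and a pruning argument of the kind used for P-selective sets [Se].

**Lemma 2a** Fix $m$, $k\ge1$ and $D>0$. Suppose a frame with $m$ functional constraints has this property: for each set $S$ of at most $k$ constraints, some optimal solution has depth greater than $D$ with respect to every member of $S$. Then no $(k,D)$-rule for $m$ constraints exists unless P = NP.

If the property holds only for sets of functional constraints, the conclusion holds for rules that return only functional constraints.

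*Proof:* Scale the frame so that $A,b,c$ are integer. Let $X$ be its finite set of feasible integer solutions, $z^*$ its optimal value, and $y^1,\dots,y^q$ its optimal solutions. The hypothesis forces $q\ge2$. All these data are constants.

Consider the NP-complete problem of deciding whether $\alpha^T\zeta=\beta$ has a binary solution $\zeta$, for integer $\alpha$ and $\beta$. Call a binary string *good* if it is a prefix of a solution. It suffices to carry out the following step in polynomial time:

> Given $q$ strings $\pi^1,\dots,\pi^q$ of the same length $j$, delete one so that, if any was good, a good one remains.

Indeed, we can start from the empty string, extend every string on the list in both ways, and prune until fewer than $q$ remain. Repeating this until the strings have full length, and testing the survivors, decides the problem.

**Step 1. Encoding.** Consider the following system in $x$ and binary vectors $\omega,\zeta$:

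$$\sum_{\sigma=1}^q\omega_\sigma=1,\qquad x=\sum_\sigma\omega_\sigma y^\sigma,\qquad(\zeta_1,\dots,\zeta_j)=\sum_\sigma\omega_\sigma\pi^\sigma,\qquad\alpha^T\zeta=\beta.$$

It is solvable for a given $x$ exactly when $x=y^\sigma$ with $\pi^\sigma$ good.

Let $\Lambda=\lceil D\rceil$. For each binary unknown $\eta$, introduce nonnegative integer variables $u,u',u''$, substitute $\eta=u-\Lambda$, and add the equations

$$u'=\Lambda+(\Lambda+1)\eta,\qquad u''=\Lambda+(\Lambda+2)(1-\eta).$$

Nonnegativity forces $\eta\in\{0,1\}$. In either case $u,u',u''$ are all at least $\Lambda$ and sum to $4\Lambda+2$.

Collect the new variables in $w$, and write $|w|=\mathbf 1^Tw$. The system now consists of integer affine equations $E_i(x,w)=0$, $i=1,\dots,\nu$, which we write so that $x$ has nonnegative coefficients. Every solution has $w\ge\Lambda\mathbf 1$ and $|w|=W$, where $W$ is $4\Lambda+2$ times the number of binary unknowns.

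Compute a positive integer $\Gamma$ of polynomial length such that $\sum_i|E_i(x,w)|\le\Gamma(|w|+1)$ for all $x\in X$ and $w\ge0$. Put $R=\Gamma(2W+3)$ and

$$\Phi(x,w)=R^\nu(|w|-W)+\sum_{i=1}^\nu R^{i-1}E_i(x,w).$$

The coefficients of $\Phi$ are nonnegative on $x$ and positive on $w$.

For $x\in X$ and integer $w\ge0$, we claim that $\Phi=0$ if and only if every $E_i=0$. Only the forward direction needs proof. If $\Phi=0$, then $|w|-W\le(|w|+1)/2$, so $|w|\le2W+1$. Hence $|E_i|<R$ for all $i$. Reducing modulo $R,R^2,\dots,R^\nu$ in turn gives $E_1=\dots=E_\nu=0$.

**Step 2. Perturbing the frame.** There is a constant $\mu\in(0,1)$ such that every depth $\delta_i(y^\sigma)$ exceeding $D$ is at least $(1+\mu)D$. Choose a rational $\varepsilon>0$ of polynomial length so that every coefficient of $\varepsilon\Phi$, including the constant term, is less than $\mu$ in absolute value. Let $U$ be the largest slack of the first functional constraint over $X$. Form the problem

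$$\max\Big\{c^Tx+\frac{\varepsilon\Phi(x,w)}{U+1}\ \Big|\ Ax+\varepsilon\Phi(x,w)\mathbf 1\le b,\ \ (x,w)\ge0\text{ integer}\Big\}.\tag{4}$$

It has $m$ functional constraints. Since $\varepsilon\Phi>-1$ on the nonnegative orthant, the constraints imply $Ax<b+\mathbf 1$. This bounds $x$, and hence $w$. It also shows that every feasible integer solution has $x\in X$, and therefore $\varepsilon\Phi\le U$.

If $x$ is not optimal for the frame, the value of $(x,w)$ is at most $z^*-1+U/(U+1)<z^*$. If $x$ is optimal for the frame, its tight constraint forces $\Phi\le0$.

Suppose some $\pi^\sigma$ is good. Then the value $z^*$ is attained, and every optimal solution of (4) has the form $(y^\tau,w)$ with $\Phi=0$. Thus $\pi^\tau$ is good and $w\ge\Lambda\mathbf 1$. In particular, (4) is regular.

At such a solution the slacks are those of $y^\tau$ in the frame, and each row norm has grown by a factor of at most $1+\mu$. So any depth that exceeded $D$ in the frame is still at least $D$. The constraints $w\ge0$ also have depth at least $D$.

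**Step 3. Pruning.** Run the rule on (4) for its polynomial time bound. If it returns no admissible set, then no string is good and we delete any one. Otherwise let $S$ be its output. Choose $\sigma$ so that $y^\sigma$ has depth greater than $D$, in the frame, for every frame constraint named in $S$. Delete $\pi^\sigma$.

If some string was good, then an optimal solution $(y^\tau,w)$ of (4) has depth less than $D$ for a member of $S$. By Step 2, $\tau\ne\sigma$ and $\pi^\tau$ is good. ∎

Our first frame shows that the list of functional constraints in [SH, Theorem 3] can in general be shortened by at most one.

**Theorem 2** Let $m\ge101$. Unless P = NP, there is no $(m-2,1)$-rule for $m$ constraints that returns only functional constraints.

*Proof:* Let $p=m-1$, and take $3p$ variables divided into triples $T_1,\dots,T_p$. Maximize $-\mathbf 1^Tx$ subject to $\mathbf 1^Tx\le5$ and $g_i^Tx\ge3$ for $i=1,\dots,p$. The coefficients of $g_i$ are $(1,1,1)$ on $T_i$. On every other triple they are an arrangement of $(6,6,-2)$.

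We require that any two variables from different triples both have coefficient $-2$ in some row. Independent uniform arrangements fail this requirement with probability at most $9\binom p2(8/9)^{p-2}$, which is less than 1 for $p\ge100$. So suitable arrangements exist.

The incidence vector $y^\sigma$ of $T_\sigma$ satisfies row $\sigma$ with equality. Its depth is $7/6$ for every other row $g_i$, and 2 for the constraint $\mathbf 1^Tx\le5$.

Every other integer $x\ge0$ with $\mathbf 1^Tx\le3$ is infeasible. If its support meets two triples, or if some component is at least 2, then some row has value at most $-2-2+6<3$. Otherwise $x$ is the incidence vector of a proper subset of some $T_\sigma$, and it violates row $\sigma$.

The problem is thus a frame with optimal solutions $y^1,\dots,y^p$. Any $m-2$ functional constraints omit some row $\sigma$, so Lemma 2a applies. ∎

To match Theorem 1 we need a frame whose optimal solutions lie far inside most constraints, while no better integer solution lies between them. We build it from quantities $\theta_j$ that move in very small steps but are forced to be nearly integer. Two matrices enforce this.

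The first comes from the sign-matrix form of Kashin's theorem (see [LP] and [AF]):

> There is an absolute constant $\gamma\in(0,1]$ such that, for every sufficiently large $N$, some $B\in\{-1,1\}^{2N\times N}$ satisfies $\|B\xi\|_1\ge\gamma N\|\xi\|_2$ for all $\xi\in\mathbb R^N$.

By the Cauchy–Schwarz inequality, such a matrix satisfies

$$\|B\xi\|_1\ge\gamma\sqrt N\,\|\xi\|_1.\tag{5}$$

The second is obtained as in the usual existence proof for good linear codes. Let $\operatorname{dist}(u)$ denote the distance from $u$ to the nearest integer.

**Lemma 3a** Let $M\ge2$ be a power of 2, and let $L,N$ be positive integers with $N>8L\ln(64LM)$. There is a matrix $G\in\{0,\dots,M-1\}^{N\times L}$ such that, for all $x\in\mathbb Z^N$ and $\theta\in\mathbb R^L$,

$$\|x-G\theta\|_1\le N/64\quad\text{implies}\quad\operatorname{dist}(\theta_j)<1/M\ \text{ for every }j.$$

*Proof:* Choose the entries of $G$ independently and uniformly. Fix $\theta'$ with $\operatorname{dist}(\theta'_j)\ge1/(2M)$ for some $j$. Doubling a number doubles its distance from the integers as long as that distance is below $1/4$. Hence $\operatorname{dist}(2^e\theta'_j)\ge1/4$ for some power $2^e$ with $1\le2^e\le M/2$.

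Condition on the entries of row $i$ other than $G_{ij}$, and pair the possible values of $G_{ij}$ that differ only in bit $e$. In each pair, at least one value gives $\operatorname{dist}((G\theta')_i)\ge1/8$. This event therefore has probability at least $1/2$, independently for the $N$ rows. By Hoeffding's inequality, with probability at least $1-e^{-N/8}$ it occurs in more than $N/4$ rows, and then

$$\|x-G\theta'\|_1>N/32\quad\text{for all }x\in\mathbb Z^N.\tag{6}$$

Modulo $\mathbb Z^L$, the grid of spacing $1/(64LM)$ has $(64LM)^L<e^{N/8}$ points. So some $G$ satisfies (6) at every grid point that has a coordinate at distance at least $1/(2M)$ from the integers.

Now suppose $\operatorname{dist}(\theta_j)\ge1/M$. The nearest grid point $\theta'$ is of the kind just described, and $\|G(\theta-\theta')\|_1\le N/128$. Thus $\|x-G\theta\|_1>N/32-N/128>N/64$ for every integer $x$. ∎

**Theorem 3** There are absolute constants $c_0,C_0>0$ with the following property. Fix $1\le k<m$ with $m-k\ge C_0(\log_2m)^3$, and let

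$$0<D\le c_0\,\frac mk\sqrt{m-k}.$$

Unless P = NP, there is no $(k,D)$-rule for $m$ constraints, even if the rule may return nonnegativity constraints.

*Proof:* Put $t=m-k$ and

$$L=\lceil\log_2m\rceil,\quad Q=2^L,\quad M=Q^{L+3},\quad K=QM,\quad N=\lfloor t/10\rfloor,\quad\rho=\lfloor\gamma N^{3/2}/128\rfloor.$$

Since $L\ln(64LM)=O(L^3)$, a sufficiently large $C_0$ ensures that $B$ and $G$ exist, that $4N+2L+3<t$, and that $\rho\ge2N$.

Set $p=m-(4N+2L+3)$, so that $k<p\le Q$. Let $\Sigma\subseteq\{0,1\}^L$ be the set of binary expansions of $0,\dots,p-1$. For $\sigma\in\Sigma$ define

$$\psi_\sigma(\theta)=\sum_{j:\sigma_j=0}\theta_j+\sum_{j:\sigma_j=1}(1-\theta_j).$$

**Step 1. The problem.** The integer variables are $x\in\mathbb Z^N$, $r\in\mathbb Z^{2N}$, $s\in\mathbb Z^L$ and $h\in\mathbb Z$, for now unrestricted in sign. Write $\theta=s/K$. We maximize

$$\varphi=h-\sum_{j=1}^LQ^{-j}s_j$$

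subject to the following constraints:

(a) $-r_i\le\big(B(x-G\theta)\big)_i\le r_i$ for $i=1,\dots,2N$;

(b) $\sum_ir_i\le2\rho$;

(c) $-\tfrac12\le\theta_j\le\tfrac32$ for all $j$, $\ \sum_j2^{j-1}\theta_j\le p-\tfrac12$, and $\varphi\ge-Q^2$;

(d) $\varphi\le Q^2\psi_\sigma(\theta)$ for all $\sigma\in\Sigma$.

There are $4N+1+(2L+2)+p=m$ constraints. They bound $s$ and $r$, then $x$ by (5), and finally $h$.

Translate the region by an integer vector so that every coordinate is at least $Q^2$ throughout. The problem then has the form (ILP), and each nonnegativity constraint has depth at least $Q^2$ at every feasible point. We continue to use the untranslated coordinates.

**Step 2. The problem is a frame.** Take any feasible integer solution. From (a), (b) and (5),

$$\|x-G\theta\|_1\le\frac{2\rho}{\gamma\sqrt N}\le\frac N{64}.$$

By Lemma 3a, $s=K\sigma+v$ for integer vectors $\sigma,v$ with $|v_j|<K/M=Q$. Constraints (c) force $\sigma\in\{0,1\}^L$ and $\sum_j2^{j-1}\sigma_j<p-\frac12+Q/M<p$. Hence $\sigma\in\Sigma$.

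Constraint (d) for this $\sigma$ gives $\varphi<Q^2L/M\le Q^{-L}$. Since $\varphi$ is a multiple of $Q^{-L}$, it follows that $\varphi\le0$.

Suppose $\varphi=0$. As $Q^L$ divides $K$, we have $\sum_jQ^{L-j}v_j\equiv0\pmod{Q^L}$. Together with $|v_j|<Q$, this gives $v_L=0$, then $v_{L-1}=0$, and so on. Thus $\theta=\sigma$, and constraint (d) for $\sigma$ holds with equality.

Conversely, for any $\sigma\in\Sigma$ and any integer $r\ge0$ satisfying (b), the choice

$$x=G\sigma,\qquad s=K\sigma,\qquad h=\sum_jQ^{-j}K\sigma_j\tag{7}$$

is integer and feasible, with $\varphi=0$. So the optimal value is 0 and the problem is a frame.

**Step 3. Avoiding $k$ constraints.** Let $S$ contain at most $k$ constraints. Since $p>k$, there is a $\sigma\in\Sigma$ whose constraint (d) is not in $S$.

Let $I$ be the set of indices $i$ for which $S$ contains at least one of the two constraints (a). Then $|I|\le k'$, where $k'=\min(k,2N)$. Put $r_i=\lfloor\rho/k'\rfloor$ for $i\in I$ and $r_i=0$ otherwise, and take the optimal solution (7). Its depths for the functional members of $S$ are bounded as follows.

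- In (a), the coefficients of $s$ are at most $NM/K\le1$ in absolute value. The row norm is 1, so the depth is $\lfloor\rho/k'\rfloor$.
- In (b), the depth is at least $\rho$.
- In (c), the constraints on $\theta$ have slack at least $1/2$ and row norm at most $1/M$, giving depth at least $M/2\ge Q^2$. The last constraint has depth $Q^2$.
- In (d), the row norm is 1. For $\tau\ne\sigma$ we have $\psi_\tau(\sigma)\ge1$, so the depth is at least $Q^2$.

Since $\rho\le Q^2$, every member of $S$ has depth at least $\lfloor\rho/k'\rfloor$. Finally, $\rho\ge k'$ and

$$\frac1{k'}\ge\frac12\Big(\frac1k+\frac1t\Big)=\frac m{2kt}.$$

Therefore

$$\Big\lfloor\frac\rho{k'}\Big\rfloor\ge\frac{\rho m}{4kt}>c_0\,\frac mk\sqrt t$$

for a suitable absolute $c_0>0$, because $\rho$ is of order $t^{3/2}$. Lemma 2a completes the proof. ∎

## 5. Assumptions Behind the Bounds

Some complexity assumption is unavoidable. If P = NP, a rule could solve (ILP) and then name a single constraint at depth 1. Our hard instances have a fixed number of functional constraints but a growing number of variables and large coefficients. Large data are also unavoidable, since (ILP) with fixed $m$ can be solved in pseudo-polynomial time [Pa].

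The requirement that a rule always be correct matters when $k$ is small. Every row-normalized matrix with $m$ rows is $m$-ordered, so Case II of Theorem 1 always yields (2) with $E<35\sqrt m$. Draw one constraint with probability proportional to $\lambda_i$. By Markov's inequality, it forms a $70\sqrt m$-search set with probability greater than $1/2$. Theorem 3 shows that certainty raises the required depth to order $m^{3/2}$, unless P = NP.

Two questions remain open. We have not determined the optimal depth when fewer than $C_0(\log_2m)^3$ constraints are discarded. Also, Theorem 2 does not decide whether exactly one functional constraint can always be discarded at depth 1.

## 6. Summary of Results with an Example

Assume P ≠ NP and let $m$ be large. Theorems 1 and 3 give the following worst-case depths.

| Number of search constraints | Depth necessary and sufficient |
|---|---|
| $1$ | $\Theta(m^{3/2})$ |
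| $k\le m/2$ | $\Theta(m^{3/2}/k)$ |
| $m-t$, where $C_0(\log_2m)^3\le t\le m/2$ | $\Theta(\sqrt t)$ |

In the last range, the required depth depends only on the number of constraints discarded.

To see the rule at work, take $k=2$ and maximize $3x_1+2x_2$ over nonnegative integers subject to

$$4x_1+x_2\le18,\qquad2x_1+3x_2\le18,\qquad x_1+2x_2\le11,\qquad-x_1+x_2\le4.$$

Here $t=2$. Three rows have $a_{i1}<a_{i2}$, so Case I applies. The improving step $e_1-e_2$ can be blocked only by the first constraint or by $x_2\ge0$, and the rule returns these two. The optimal solution $(3,4)$ has depth $1/2$ with respect to the first.

When no exchange disposes of enough constraints in this way, the matrix is $t$-ordered, and the dual prices of (3) select the search set.
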